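\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{The Mirror-Image Phase Resetting Curve Sets the Pace of Stochastic Synchrony in Large Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Uncoupled neural oscillators can be synchronized by common noise. The speed of this process is usually measured by the Lyapunov exponent, which describes two nearly synchronous cells and is determined by the phase-resetting curve (PRC). We ask how long it takes to synchronize a whole population. We work in the phase model with white noise of any amplitude and a smooth PRC whose smallest period is one cycle. We find the mean synchronization time up to an error that is bounded uniformly in the number of cells, their initial phases and the tolerance. For $N$ evenly spread cells it grows like $\log N$, with a coefficient set by the Lyapunov exponent of the \emph{mirror image} of the PRC. The best PRC for a large population is therefore the reflection of the best PRC for a pair. We determine exactly which pairs of per-cycle exponents a PRC and its mirror image can have. One can be exponentially larger than the other, but no more. Finally, we prove that PRCs whose lobes are single-peaked and lean late in the cycle favor populations over pairs at every noise amplitude.
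\end{abstract}

\maketitle

\section*{Introduction}

Neurons that share a fluctuating input can fire together without being connected. This stochastic synchrony has been observed \textit{in vitro} \cite{galan}, and it is a general property of weakly driven limit-cycle oscillators \cite{teramae,goldobin}. Its speed depends on the phase-resetting curve (PRC) $\Delta$, which gives the shift in timing caused by a small input at each phase. The usual measure of this speed is the Lyapunov exponent $\lambda[\Delta]<0$.

Abouzeid and Ermentrout \cite{ae} asked which PRC minimizes $\lambda$ under a quadratic constraint. For weak noise they found a sign-changing (Type II) sinusoid, rather than a non-negative (Type I) curve, together with a small correction that skews its lobes. Hata et al.\ \cite{hata} studied the same question for Poisson impulses. Both papers optimize a quantity defined by two nearly synchronous cells. It is remarked in \cite{ae} that the analysis extends to any number of cells, and for linear stability this is so. However, a population that begins spread over the cycle must first get near the synchronous state. How long does that take, and is the best PRC for a pair also the best for a population?

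Two lines of earlier work bear on this question. Braun et al.\ \cite{braun} described the global approach to synchrony by the Watanabe--Strogatz transformation, which requires a sinusoidal PRC. In the theory of random circle maps, it is known under general conditions that the circle collapses onto one random point, except near a second, repelling random point \cite{antonov,kleptsyn}. Bezerra and Salcedo \cite{bezerra} characterize these two points by the extremal Lyapunov exponents. This picture suggests that the last cells to join are those closest to the repeller. It does not give the synchronization time of a finite population, or say how the two exponents constrain each other or depend on the shape of the PRC.

In this paper we settle these points for the white-noise phase model with a smooth PRC of smallest period 1. Define the mirror image of the PRC, the \emph{pair rate} and the \emph{population rate} by
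\[
\widetilde\Delta(\theta):=\Delta(1-\theta),\qquad \nu:=-\lambda[\Delta],\qquad \mu:=-\lambda[\widetilde\Delta].
\]
We show that the mean time for $N$ evenly spaced cells to settle into an arc of length $\epsilon<1/2$ is
\begin{equation}
t_*:=\frac{\log N}{\mu}+\frac{\log(1/\epsilon)}{\nu},
\label{eq:tstar}
\end{equation}
up to an error bounded independently of $N$ and $\epsilon$. For other initial phases an entropy takes the place of $\log N$. The two rates coincide for the standard examples $\sin2\pi\theta$ and $1-\cos2\pi\theta$, so the distinction cannot be seen there. In general they differ, and we find the exact extent to which they can.

We begin in Section \ref{sec:phase} with a change of phase that makes the gaps between cells martingales, and in Section \ref{sec:rates} we express both rates in this phase. Section \ref{sec:gaps} describes the competition between the gaps, from which Section \ref{sec:time} obtains the synchronization time. In Section \ref{sec:bounds} we bound each rate in terms of the other. Section \ref{sec:skew} relates their order to the skew of the PRC and returns to the optimal curve of \cite{ae}. Section \ref{sec:attain} shows that every pair of per-cycle rates allowed by our bounds occurs.

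\section{\label{sec:phase} Mean-Return-Time Phase}

As in \cite{teramae,ae}, each cell obeys the Stratonovich equation
\begin{equation}
d\theta=dt+\sigma\Delta(\theta)\circ dW,
\label{eq:model}
\end{equation}
with the same Wiener process $W$ for all cells. Throughout, $\sigma>0$ is arbitrary and $\Delta$ is a $C^\infty$ function whose smallest period is 1. (With a shorter period, cells one period apart would never meet.) Phases are lifted to the real line. In Sections \ref{sec:phase}--\ref{sec:time}, constants written $C$ or $O(1)$ depend only on $\Delta$ and $\sigma$.

Put $f:=\sigma\Delta/\sqrt2$, so that the generator of Eq.(\ref{eq:model}) is $G\mapsto G'+f(fG')'$. The equations
\begin{equation}
u-f(fu)'=1,\qquad w+f(fw)'=1
\label{eq:uw}
\end{equation}
are singular at the zeros of the PRC, but we show in the appendix that they have smooth, positive, periodic solutions. These satisfy $(f^2uw)'=u-w$, so we may define $J>0$ by $1/J=\int_0^1u=\int_0^1w$. Then $P:=Ju$ is the steady-state phase density. If $Q:=Jw$, then $Q(1-\theta)$ is the steady-state density for $\widetilde\Delta$, which has the same value of $J$.

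Now define a new phase
\[
\psi=H(\theta):=\int_0^\theta Q .
\]
The generator applied to $H$ gives $Q+f(fQ)'=J$. Hence $\psi$ obeys the It\^o equation
\begin{equation}
d\psi=J\,dt+\beta(\psi)\,dW,\qquad \beta\circ H:=\sigma\Delta Q.
\label{eq:psi}
\end{equation}
Thus $\psi_t/t\to J$ almost surely, and $J$ is the mean firing rate. A phase with constant mean velocity is known as a mean-return-time phase \cite{schwabedal,cao}. Its stationary density $z$ is given by $z\circ H=P/Q$, and the relation $(f^2uw)'=u-w$ becomes
\begin{equation}
\tfrac12(\beta^2z)'=J(z-1).
\label{eq:z}
\end{equation}
Primes on functions of $\psi$ denote derivatives with respect to $\psi$.

We will need to know that $\beta$ has no period $m\in(0,1)$. From Eq.(\ref{eq:uw}) we have $Q\circ H^{-1}=J-\beta\beta'/2$, so
\[
(H^{-1})'=\frac1{J-\beta\beta'/2},\qquad \sigma\Delta\circ H^{-1}=\frac{\beta}{J-\beta\beta'/2}.
\]
If $m$ were a period of $\beta$, the first equation would make $H^{-1}(\psi+m)-H^{-1}(\psi)$ a constant in $(0,1)$. By the second, this constant would be a period of $\Delta$, which we have excluded.

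\section{\label{sec:rates} Two Lyapunov Exponents}

The Lyapunov exponent of Eq.(\ref{eq:model}) is $\lambda[\Delta]=\int_0^1f''fP\,d\theta$ \cite{ae}. Since $f(fP)'=P-J$,
\[
\frac{[(fP)']^2}{P}=f'(fP)'+(P-J)\frac{P'}{P}.
\]
The last term integrates to zero over a period. Integrating the other by parts, and repeating the calculation for $\widetilde\Delta$, we find
\begin{equation}
\nu=\int_0^1\frac{[(fP)']^2}{P}\,d\theta,\qquad \mu=\int_0^1\frac{[(fQ)']^2}{Q}\,d\theta.
\label{eq:fisher}
\end{equation}
These are instances of the known relation between Lyapunov exponents and relative entropy \cite{lejan,baxendale}.

To pass to the phase $\psi$, define the non-negative functions
\[
p:=\tfrac12(\beta')^2,\qquad q:=\frac{[(\beta z)']^2}{2z}.
\]
Since $d\psi=Q\,d\theta$, Eq.(\ref{eq:fisher}) says that $\mu=\int_0^1p\,d\psi$ and $\nu=\int_0^1q\,d\psi$. Expanding the square in $q$ and using Eq.(\ref{eq:z}) gives
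\begin{equation}
q-zp=\frac{z'}{z}\left(\beta\beta'z+\tfrac12\beta^2z'\right)=J\,\frac{z-1}{z}\,z'.
\label{eq:key}
\end{equation}
The right-hand side is the derivative of a periodic function. Therefore
\begin{equation}
\mu=\int_0^1p\,d\psi,\qquad \nu=\int_0^1pz\,d\psi.
\label{eq:munu}
\end{equation}
Both rates are positive, because $\beta$ is not constant.

We will also use smooth periodic functions $\chi_0$ and $\chi_1$ satisfying
\begin{equation}
\left(J\chi_0+\tfrac12\beta^2\chi_0'\right)'=\mu-p,\qquad J\chi_1'+\tfrac12\beta^2\chi_1''=p-\nu.
\label{eq:chi}
\end{equation}
The appendix shows that $Jv+\frac12\beta^2v'=r$ has a smooth periodic solution $v$ for each smooth periodic $r$. To obtain $\chi_0$, take $r$ to be an antiderivative of $\mu-p$, which is periodic by Eq.(\ref{eq:munu}). To obtain $\chi_1$, take $r=p-\nu$. Then by Eqs.(\ref{eq:munu}) and (\ref{eq:z}),
\[
0=\int_0^1rz=\int_0^1v\left[Jz-\tfrac12(\beta^2z)'\right]=J\int_0^1v,
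\]
so $v$ has a periodic antiderivative $\chi_1$.

\section{\label{sec:gaps} Competition Between Gaps}

Consider $N\ge2$ cells with $\theta_1<\dots<\theta_N<\theta_{N+1}:=\theta_1+1$. Solutions driven by the same noise do not meet in finite time, so this order persists. The gaps
\[
m_i:=\psi_{i+1}-\psi_i=\int_{\theta_i}^{\theta_{i+1}}Q
\]
lie in $(0,1)$ and sum to 1. By Eq.(\ref{eq:psi}) each is a martingale. Measuring arcs in this way is a standard device for random circle maps \cite{antonov,kleptsyn}.

Let us follow one gap $m$ together with its left endpoint $\psi$. The difference $\beta(\psi+m)-\beta(\psi)$ vanishes at $m=0$ and $m=1$, so we can write it as $m(1-m)\kappa(\psi,m)$. Here $\kappa$ is smooth for $0\le m\le1$, with $\kappa(\psi,0)=\beta'(\psi)$ and $\kappa(\psi,1)=-\beta'(\psi)$. Thus
\[
dm=m(1-m)\kappa\,dW.
\]

We first show that a gap spends little time at intermediate sizes. The quantity $\E m_t^2-m_0^2$ is nondecreasing in $t$ and continuous in $(\psi_0,m_0)$. If it vanished for all $t$, we would have $m_t\equiv m_0$ and $\beta(\psi_t+m_0)\equiv\beta(\psi_t)$. Since $\psi_t$ visits the whole circle, $m_0$ would be a period of $\beta$. By compactness, for each $\delta>0$ there are therefore $t_0,c_0>0$ such that $\E m_{t_0}^2-m_0^2\ge c_0$ whenever $\delta\le m_0\le1-\delta$. For an arbitrary starting point, the Markov property then gives
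\[
c_0\,\Prob(\delta\le m_t\le1-\delta)\le\E m_{t+t_0}^2-\E m_t^2 .
\]
We integrate in $t$ and use $\E m_t^2\le\E m_t=m_0$ to obtain
\begin{equation}
\int_0^\infty\Prob(\delta\le m_t\le1-\delta)\,dt\le\frac{t_0}{c_0}\,m_0.
\label{eq:middle}
\end{equation}
In particular, each bounded martingale $m_i$ converges to 0 or 1. Exactly one gap converges to 1, and we call it the winner. Given the history up to a finite stopping time, the probability that gap $i$ wins is the current value of $m_i$.

Next we condition on the event that our gap wins, and write $\Prob^*$ and $\E^*$ for the conditioned law. Its density up to time $t$ is $m_t/m_0$. By Girsanov's theorem, $dW^*=dW-(1-m)\kappa\,dt$ defines a Wiener process under $\Prob^*$, and
\begin{align*}
d\psi&=[J+(1-m)\kappa\beta]\,dt+\beta\,dW^*,\\
dm&=m(1-m)^2\kappa^2\,dt+m(1-m)\kappa\,dW^*,\\
d\log m&=\tfrac12(1-m)^2\kappa^2\,dt+(1-m)\kappa\,dW^*,\\
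-d\log(1-m)&=\left[m(1-m)+\tfrac12m^2\right]\kappa^2\,dt+m\kappa\,dW^*.
\end{align*}
We measure the progress of the winner by
\begin{equation}
Y:=\frac{\log m+(1-m)\chi_0(\psi)}{\mu}-\frac{\log(1-m)+m\chi_1(\psi)}{\nu}.
\label{eq:Y}
\end{equation}
The idea of adding a bounded correction to the logarithm of a distance comes from the study of two-point motions by Baxendale and Stroock \cite{stroock}.

By the equations above, the drift and noise coefficients of $Y$ are smooth functions of $(\psi,m)$ up to and including $m=0$ and $m=1$. At these two ends the drift is, respectively,
\[
\frac{p+(J+\beta\beta')\chi_0'+\frac12\beta^2\chi_0''}{\mu}\qquad\text{and}\qquad\frac{p-J\chi_1'-\frac12\beta^2\chi_1''}{\nu}.
\]
Both expressions equal 1 by Eq.(\ref{eq:chi}). Hence
\begin{equation}
dY=(1+R)\,dt+\Gamma\,dW^*,\qquad |R|\le Cm(1-m),\qquad |\Gamma|\le C.
\label{eq:dY}
\end{equation}

The total effect of $R$ is bounded. To see this, fix $\eta>0$ with $\eta\le\min(\mu,\nu)$ and $\eta\sup\Gamma^2\le1/2$. Eq.(\ref{eq:Y}) gives $\eta|Y|\le C-\log[m(1-m)]$, so $|R|\le Ce^{-\eta|Y|}$. Choose $y_*>0$ such that $|R|\le1/4$ when $|Y|\ge y_*$. Let $G$ be a bounded function with $G'(x)=1/\cosh\eta x$. Since $|G''|\le\eta G'$, the drift of $G(Y)$ is at least
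\[
\tfrac12G'(Y)-C\,\mathbf 1\{|Y|\le y_*\}.
\]
The condition $|Y|\le y_*$ confines $m$ to some interval $[\delta,1-\delta]$. Because $\Prob^*\le\Prob/m_0$, Eq.(\ref{eq:middle}) bounds the $\Prob^*$-mean time spent there by a constant. It\^o's formula now gives $\E^*\int_0^\infty G'(Y)\,dt\le C$, and so
\begin{equation}
\E^*\int_0^\infty|R|\,dt\le C
\label{eq:R}
\end{equation}
for every starting point.

\section{\label{sec:time} Synchronization Time}

Let $D(t):=1-\max_i(\theta_{i+1}-\theta_i)$ be the length of the shortest arc containing all the cells. For a tolerance $0<\epsilon<1/2$, define the settling time and the time of first synchrony by
\[
T:=\sup\{t\ge0:D(t)>\epsilon\},\qquad T':=\inf\{t\ge0:D(t)\le\epsilon\},
\]
with $\sup\emptyset=0$. We will compare these with the passage times of the winner,
\[
\tau_y:=\inf\{t\ge0:Y_t\ge y\},\qquad L_y:=\sup\{t\ge0:Y_t\le y\}.
\]

For a real level $y$, put $\ell:=\max(y-Y_0,0)$ and
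\[
I_1:=\E^*\int_0^\infty\mathbf 1\{Y\le y\}\,dt,\qquad I_2:=\E^*\int_0^\infty e^{-\eta(Y-y)}\mathbf 1\{Y>y\}\,dt.
\]
Let $V(x)=1/\eta-x$ for $x\le0$ and $V(x)=e^{-\eta x}/\eta$ for $x>0$. This function is positive, $C^1$ and piecewise $C^2$, with bounded derivatives, so It\^o's formula applies. The drift of $V(Y-y)$ is at most $-1+|R|$ when $Y\le y$, and at most $-\frac34e^{-\eta(Y-y)}+|R|$ when $Y>y$. With Eq.(\ref{eq:R}) we obtain
\begin{equation}
I_1+\tfrac34I_2\le V(Y_0-y)+C\le\ell+C.
\label{eq:I}
\end{equation}
In particular $\E^*\tau_y\le I_1\le\ell+C$. Integrating Eq.(\ref{eq:dY}) gives
\[
\ell=\tau_y+\int_0^{\tau_y}R\,dt+\int_0^{\tau_y}\Gamma\,dW^*,
\]
where the last term has mean zero and variance at most $C\,\E^*\tau_y$. Therefore
\begin{equation}
\E^*\tau_y=\ell+O(1),\qquad \E^*|\tau_y-\ell|\le C\sqrt{1+\ell}.
\label{eq:tau}
\end{equation}
It follows that $I_1\ge\ell-C$, and then Eq.(\ref{eq:I}) gives $I_2\le C$.

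If $y\ge y_*$, the process $e^{-\eta(Y-y)}$ has negative drift while $Y>y$. By optional stopping, the probability that $L_y>t$, given the history up to time $t$, is at most $\min(1,e^{-\eta(Y_t-y)})$. Integrating in $t$,
\begin{equation}
\E^*L_y\le I_1+I_2\le\ell+C\qquad(y\ge y_*).
\label{eq:L}
\end{equation}

We now return to the population. Let $n_i:=1-(\theta_{i+1}-\theta_i)$, so that $D=\min_in_i$ and
\begin{equation}
n_i\min Q\le1-m_i\le n_i\max Q,\qquad m_i\ge(1-n_i)\min Q.
\label{eq:compare}
\end{equation}
After time $T$ some gap always has $\theta$-length at least $1-\epsilon>1/2$. By continuity it is always the same gap, so it is the winner. Thus if gap $i$ wins, $T=\sup\{t:n_i(t)>\epsilon\}$.

Set $y=\nu^{-1}\log(1/\epsilon)$. By Eqs.(\ref{eq:Y}) and (\ref{eq:compare}) there is a constant $C_1\ge y_*$ such that $n_i\le\epsilon$ implies $Y\ge y-C_1$, while $n_i>\epsilon$ implies $Y\le y+C_1$. Hence
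\[
\tau_{y-C_1}\le T\le L_{y+C_1}.
\]
By Eqs.(\ref{eq:tau}) and (\ref{eq:L}) the two outer times differ by $O(1)$ in mean, so
\begin{equation}
\E^*T=\ell+O(1),\qquad \E^*|T-\ell|\le C\sqrt{1+\ell}.
\label{eq:Tcond}
\end{equation}

It remains to average over the winner. From here on $m_i$, $n_i$ and $D$ denote initial values, and $\log_+x:=\max(\log x,0)$. For gap $i$,
\[
y-Y_0=\frac1\mu\log\frac1{m_i}+\frac1\nu\log\frac{n_i}\epsilon+O(1).
\]
If $n_i\ge\epsilon$, both logarithms are non-negative. If $n_i<\epsilon$, the first is bounded and the second is negative. In either case
\begin{equation}
\ell=\frac1\mu\log\frac1{m_i}+\frac1\nu\log_+\frac{n_i}\epsilon+O(1).
\label{eq:ell}
\end{equation}
We multiply by the winning probability $m_i$ and sum over $i$. Replacing $n_i$ by $D$ leaves the term of the longest gap unchanged. For the other gaps it changes $\log_+(n_i/\epsilon)$ by at most $\log(1/D)$, and their total probability is at most $D\max Q$. Since $D\log(1/D)$ is bounded, the replacement costs $O(1)$. This gives Eq.(\ref{eq:main}) below.

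For evenly spaced cells, $Nm_i$ lies between $\min Q$ and $\max Q$, and $n_i\ge1/2$. Then $\ell=t_*+O(1)$ for every gap, and Eq.(\ref{eq:Tcond}) gives $\E|T-t_*|\le C\sqrt{t_*}$.

The same bound holds for $T'$. The gap that is longest at time $T'$ wins with conditional probability at least $\frac12\min Q$, and if it does, the winner has $\tau_{y-C_1}\le T'$. Hence $\Prob(T'\le t)\le C\,\Prob(\tau_{y-C_1}\le t)$, where the passage time is that of the winner. Integrating over $0\le t\le t_*$ and using Eq.(\ref{eq:tau}) bounds the mean of $\max(t_*-T',0)$ by $C\sqrt{t_*}$. Deviations in the other direction are controlled by $T'\le T$.

We have now proved the following.

\begin{theorem}
\label{thm:time}
Let $\Delta$ be smooth with smallest period 1, and let $\sigma>0$. There is a constant $C=C(\Delta,\sigma)$ such that, for all $N\ge2$, all distinct initial phases and all $0<\epsilon<1/2$,
\begin{equation}
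\left|\E T-\frac{\mathcal S}{\mu}-\frac1\nu\log_+\frac{D}{\epsilon}\right|\le C,\qquad \mathcal S:=-\sum_{i=1}^Nm_i\log m_i.
\label{eq:main}
\end{equation}
For evenly spaced initial phases, $|\E T-t_*|\le C$ and $\E|T-t_*|+\E|T'-t_*|\le C\sqrt{t_*}$.
\end{theorem}

Thus the population first loses the entropy of its gaps at the rate $\mu$, and then contracts at the rate $\nu$. For two cells $\mathcal S\le\log2$, and the first stage disappears into the error term. The form of Eq.(\ref{eq:main}) parallels Burnashev's two-stage formula for communication with feedback \cite{burnashev}, with the gaps in the role of posterior probabilities.

\section{\label{sec:bounds} Bounds on the Two Rates}

Suppose the pair rate has been measured. What can be said about the population rate? The answer involves the function $\Phi(h):=e^h-1-h$ and the increasing function $F$ on $[0,\infty)$ defined by
\begin{equation}
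F(\Phi(-h))=\Phi(h),\qquad h\ge0.
\label{eq:F}
\end{equation}
Differentiating gives $F'(\Phi(-h))=e^h$, so $F$ is convex.

The density $z$ is not constant, since otherwise Eq.(\ref{eq:z}) would make $\beta$ constant. Its mean is 1, so its maximum is $Z=e^h$ for some $h>0$. Choose $\psi_0<\psi_1<\psi_0+1$ with $z(\psi_0)=Z$, $z(\psi_1)=1$ and $z<Z$ on $(\psi_0,\psi_1]$. By Eqs.(\ref{eq:munu}) and (\ref{eq:key}),
\begin{align*}
Z\mu-\nu&=\int_0^1(Z-z)p\,d\psi\ \ge\ \int_{\psi_0}^{\psi_1}(Z-z)p\,d\psi\\
&=\int_{\psi_0}^{\psi_1}(Z-z)\frac qz\,d\psi+J\int_1^Z(Z-x)\frac{x-1}{x^2}\,dx.
\end{align*}
At $\psi_0$ we have $z'=0$, so Eq.(\ref{eq:z}) gives $\beta\beta'Z=J(Z-1)>0$. Hence $q(\psi_0)>0$, and the integral containing $q$ is strictly positive. The last integral equals $e^h\Phi(-h)-\Phi(h)$. Rearranging,
\[
\frac\nu J<\Phi(h)+e^h\left[\frac\mu J-\Phi(-h)\right].
\]
The right-hand side is the tangent line to $F$ at $\Phi(-h)$, evaluated at $\mu/J$. By convexity it is at most $F(\mu/J)$. Replacing $\Delta$ by $\widetilde\Delta$ exchanges $\mu$ and $\nu$ and preserves $J$, so we obtain two inequalities.

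\begin{theorem}
\label{thm:bounds}
For every smooth PRC with smallest period 1 and every $\sigma>0$, the rates per cycle satisfy
\begin{equation}
\frac\nu J<F\!\left(\frac\mu J\right),\qquad \frac\mu J<F\!\left(\frac\nu J\right).
\label{eq:bounds}
\end{equation}
\end{theorem}

No norm of the PRC appears in these bounds. From Eq.(\ref{eq:F}),
\[
F(x)=x+\frac{2\sqrt2}{3}x^{3/2}+O(x^2)\quad(x\to0),\qquad F(x)\sim e^{1+x}\quad(x\to\infty).
\]
For example, $F(0.1)\approx0.138$ and $F(1)\approx3.46$. When pairs need many cycles to converge, the two rates are nearly equal for every PRC. When $\nu/J$ is large, we are guaranteed only that $\mu/J$ exceeds about $\log(\nu/J)-1$.

\section{\label{sec:skew} Skewed Curves}

We next ask which rate is larger. Assume, as is usual for neurons, that $\Delta(0)=0$. A \emph{lobe} is a maximal open interval on which $\Delta\neq0$. Since $f'=0$ almost everywhere on the set where $f=0$, the integrals (\ref{eq:fisher}) are sums of contributions $\nu_I$ and $\mu_I$ from the lobes $I$.

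On a lobe, introduce the coordinate $s$ and the profile $g$ by
\[
ds=\frac{d\theta}{f^2},\qquad g(s):=\log|f|.
\]
Because $f$ is Lipschitz and vanishes at both ends, $s$ ranges over the whole line. The derivative $dg/ds=ff'$ is bounded and tends to 0 as $s\to\pm\infty$. The solution constructed in the appendix is
\[
u(s)=\int_0^\infty e^{-t}e^{g(s+t)-g(s)}\,dt,
\]
and Eqs.(\ref{eq:uw}) and (\ref{eq:fisher}) give
\[
\frac{\nu_I}{J}=\int_{-\infty}^\infty\frac{(u-1)^2}{u}\,ds,\qquad \frac d{ds}(g+\log u)=1-\frac1u.
\]
The average $\bar g(s):=\int_0^\infty e^{-t}g(s+t)\,dt$ satisfies $d\bar g/ds=\bar g-g$. Therefore
\[
\frac{(u-1)^2}{u}-\int_0^\infty e^{-t}\,\Phi\big(g(s+t)-g(s)\big)\,dt=\frac d{ds}\left[\bar g-g-\log u\right].
\]
The bracket vanishes at both ends, since $dg/ds\to0$ there and $u=1$ at the zeros of $f$. Integrating, and then reflecting the lobe, we obtain
\begin{equation}
\begin{split}
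\frac{\nu_I}J&=\iint_{s<s'}e^{s-s'}\,\Phi\big(g(s')-g(s)\big)\,ds\,ds',\\
\frac{\mu_I}J&=\iint_{s<s'}e^{s-s'}\,\Phi\big(g(s)-g(s')\big)\,ds\,ds'.
\end{split}
\label{eq:lobe}
\end{equation}
Since $\Phi(h)>\Phi(-h)$ for $h>0$, a rise in $|\Delta|$ counts more for pairs, and a fall counts more for populations.

Call a lobe \emph{single-peaked} if $|\Delta|$ strictly increases and then strictly decreases on it. Each horizontal line below the peak then cuts off a chord of the graph of $|\Delta|$. We say that the lobe \emph{leans late} if the midpoint of this chord is a nondecreasing function of its height, and \emph{leans early} if it is nonincreasing. These conditions do not involve $\sigma$.

For a single-peaked lobe and $y<\max g$, let $\theta_-(y)<\theta_+(y)$ be the phases at which $g=y$, and let $s_\pm(y)$ be their $s$-coordinates. For $y<y'<\max g$, define the lengths of the rise, the top and the fall by
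\[
l_\uparrow:=s_-(y')-s_-(y),\qquad l:=s_+(y')-s_-(y'),\qquad l_\downarrow:=s_+(y)-s_+(y').
\]
We subtract the two lines of Eq.(\ref{eq:lobe}) and use, for $x_1<x_2$, the identity
\[
\Phi(x_2-x_1)-\Phi(x_1-x_2)=\iint_{x_1<y<y'<x_2}2\sinh(y'-y)\,dy\,dy'.
\]
The pairs $s<s'$ with $g(s)<y<y'<g(s')$ are those with $s<s_-(y)$ and $s_-(y')<s'<s_+(y')$. The integral of $e^{s-s'}$ over them is $e^{-l_\uparrow}(1-e^{-l})$. For the pairs with $g(s')<y<y'<g(s)$ it is $e^{-l_\downarrow}(1-e^{-l})$. Both integrals in Eq.(\ref{eq:lobe}) are finite, so Fubini's theorem gives
\[
\frac{\mu_I-\nu_I}{J}=\iint_{y<y'<\max g}2\sinh(y'-y)\,(1-e^{-l})\left(e^{-l_\downarrow}-e^{-l_\uparrow}\right)dy\,dy'.
\]
Finally, $ds=e^{-2g}d\theta$ implies
\[
l_\uparrow-l_\downarrow=\int_y^{y'}e^{-2x}\,d\left[\theta_-(x)+\theta_+(x)\right].
\]
If the lobe leans late this is non-negative. It is positive on an open set of $(y,y')$ unless the midpoint is constant, that is, unless the lobe is symmetric. Summing over the lobes gives the following criterion.

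\begin{theorem}
\label{thm:skew}
Let $\Delta$ be smooth with smallest period 1 and $\Delta(0)=0$. If every lobe is single-peaked and leans late, then $\mu\ge\nu$ for every $\sigma>0$, with equality only if every lobe is symmetric. If every lobe is single-peaked and leans early, the inequality is reversed.
\end{theorem}

For evenly spaced cells, Theorem \ref{thm:time} gives
\[
\E T[\Delta]-\E T[\widetilde\Delta]=\left(\frac1\mu-\frac1\nu\right)\log(N\epsilon)+O(1).
\]
An asymmetric late-leaning PRC therefore beats its mirror image when $N\epsilon$ is large enough, and loses when $N\epsilon$ is small enough. The ranking depends on how the tolerance compares with the initial spacing.

We can now return to the optimization problem of \cite{ae}, whose constraint is
\[
\int_0^1\left[a\Delta^2+b(\Delta')^2+c(\Delta'')^2\right]d\theta=1.
\]
For a large evenly spaced population at fixed tolerance, the quantity to minimize is $\lim_{N\to\infty}\E T/\log N=1/\mu$. The constraint is unchanged by reflection. Hence, among smooth PRCs of smallest period 1 and at every noise amplitude, a curve is optimal for large populations if and only if its mirror image minimizes the Lyapunov exponent.

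For $a=c=1$, the weak-noise expansion of \cite{ae} gives a curve proportional to
\[
-\sin2\pi\theta+\pi k\sin2\pi\theta\,\sin4\pi\theta,\qquad k=\frac{\sigma^2}{2(1-144\pi^4)}<0.
\]
Reflection, followed by an irrelevant overall change of sign, replaces $k$ by $-k$. The Type II leading term is thus retained for populations, while the correction is reversed. To first order in $k$ this curve is the sheared sinusoid $\Delta(x+k\sin^22\pi x)=-\sin2\pi x$, which leans early for small $k<0$ and late for small $k>0$. The direction of the correction therefore agrees with Theorem \ref{thm:skew}.

\section{\label{sec:attain} Attainable Rates}

We finish by showing that Eq.(\ref{eq:bounds}) is the only restriction on the two rates per cycle. The building block is a lobe that varies slowly except for one abrupt change by a factor $e^h$.

Fix a smooth function $f_0$ on the line that is positive on $(0,1)$ and zero elsewhere, and let $g_0(s)$ be its profile. The derivative of $g_0$ is bounded, and its square has integral $\int_0^1(f_0')^2d\theta<\infty$. Let $\rho$ be smooth and nondecreasing, with $\rho(s)=0$ for $s\le-1$ and $\rho(s)=1$ for $s\ge1$. For real $h$ and small $\delta>0$, put
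\[
g(s)=g_0(\delta s)+h\rho(s/\delta)+\gamma,\qquad \theta(s)=\int_{-\infty}^se^{2g},\qquad |f|=e^g.
\]
This defines a lobe with profile $g$. We choose the constant $\gamma$ to give it a prescribed length, which makes $\max f^2=O(\delta)$. Near each end the lobe is a rescaled copy of $f_0$, so all its derivatives vanish at the endpoints.

To evaluate Eq.(\ref{eq:lobe}), write $s'=s+t$ and $A:=g_0(\delta s+\delta t)-g_0(\delta s)$. For a constant $K$ depending on $f_0$, the mean value theorem and the Cauchy--Schwarz inequality give
\[
|A|\le K\delta t,\qquad \int_{-\infty}^\infty A^2\,ds\le K\delta t^2.
\]
Outside the range $-t-\delta\le s\le\delta$, the increment of $g$ is $A$. Since $\Phi(\pm A)\le A^2e^{|A|}$, this region contributes $O(\delta)$. For $-t+\delta\le s\le-\delta$ the increment is $h+A$. The remaining values of $s$ have total length at most $4\delta$, and there the increment has size at most $|h|+|A|$. Using $\int_0^\infty te^{-t}dt=1$, we find
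\begin{equation}
\frac{\nu_I}J=\Phi(h)+O(\delta),\qquad \frac{\mu_I}J=\Phi(-h)+O(\delta),
\label{eq:step}
\end{equation}
uniformly for bounded $h$. By the same estimates and dominated convergence, both quantities are continuous in $h$.

Now join two such lobes, of lengths $1/3$ and $2/3$, with parameters $h_1>0$ and $-h_2<0$. The result is a smooth PRC of smallest period 1. By Eq.(\ref{eq:lobe}), each lobe contributes to $\nu/J$ and $\mu/J$ independently of the other lobe and of its own sign. With $\xi_j:=\Phi(-h_j)$, Eq.(\ref{eq:step}) shows that as $\delta\to0$,
\[
\left(\frac\nu J,\frac\mu J\right)\longrightarrow M(\xi_1,\xi_2):=\big(F(\xi_1)+\xi_2,\ \xi_1+F(\xi_2)\big)
\]
locally uniformly for $\xi_1,\xi_2>0$.

Let $x,y>0$ satisfy $x<F(y)$ and $y<F(x)$. Set $\xi_1=y-F(\xi_2)$ and let $\xi_2$ run from 0 to $F^{-1}(y)$. Then $F(\xi_1)+\xi_2$ moves from $F(y)>x$ to $F^{-1}(y)<x$, so $M=(x,y)$ at some point with $\xi_1,\xi_2>0$. The Jacobian there is $F'(\xi_1)F'(\xi_2)-1>0$, so $M$ has degree one over $(x,y)$ on a small disk around this point. Every continuous map sufficiently close to $M$ on the disk therefore also takes the value $(x,y)$. This applies to our family for all small $\delta$.

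\begin{theorem}
\label{thm:attain}
Fix $\sigma>0$. Positive numbers $x$ and $y$ are the values of $\nu/J$ and $\mu/J$ for some smooth PRC of smallest period 1 if and only if $x<F(y)$ and $y<F(x)$. The PRC can be chosen to vanish at $\theta=0$, to have arbitrarily small amplitude, and to be either non-negative or sign-changing.
\end{theorem}

\section*{Discussion}

We have seen that stochastic synchrony in the phase model has two rates. The Lyapunov exponent of the PRC gives the time needed to improve the precision of synchrony. The exponent of the reflected PRC gives the time needed to recruit more cells. The sign of a lobe affects neither rate, while the direction of its skew favors one over the other.

For a fixed PRC and weak noise the difference is of second order. Inserting the expansion $P=1+\frac{\sigma^2}2\Delta\Delta'+O(\sigma^4)$ of \cite{ae} into the formula for $\lambda$ gives
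\[
\nu-\mu=\frac{\sigma^4}{2}\int_0^1\Delta(\Delta')^3\,d\theta+O(\sigma^6),
\]
so it is lost in the approximation $P=1$ of \cite{teramae}. The curves of Section \ref{sec:attain} show that it can nevertheless be large at small amplitude, if the PRC changes by a sizable factor over a phase interval short compared with $\sigma^2\Delta^2$. Adaptation currents are known to skew neuronal PRCs toward late phases \cite{epg}. For curves that meet the chord condition of Theorem \ref{thm:skew}, this is the direction that favors populations.

Our results concern Eq.(\ref{eq:model}), which approximates a full limit-cycle model only for weak noise. The constant in Theorem \ref{thm:time} depends on the PRC and the noise amplitude, and we have not estimated it. We have also taken the cells and their inputs to be identical. With weak independent noise, some cells will continually be lost from the synchronous cluster, and it would be interesting to know how the two rates determine their number.

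\appendix*
\section{Smooth solutions of the singular equations}

Let $f$ be any smooth function of period 1, and let $\varphi_t$ be the flow of $\dot x=f(x)^2$. For smooth periodic $r$, define
\[
u=\int_0^\infty e^{-t}\sqrt{\varphi_t'}\,dt,\qquad w=\int_0^\infty e^{-t}\sqrt{\varphi_{-t}'}\,dt,\qquad v=\int_0^\infty e^{-t}\,r\circ\varphi_{-t}\,dt.
\]
We show that these are smooth periodic solutions of Eq.(\ref{eq:uw}) and of $v+f^2v'=r$. The equation needed in Section \ref{sec:rates} is the last one, with $f$ replaced by $\beta/\sqrt{2J}$ and $r$ by $r/J$. A continuous stationary density was constructed in the appendix of \cite{ae}; here we also need derivatives.

Put
\[
\Lambda_t:=\log\varphi_t'=\int_0^t(2ff')\circ\varphi_s\,ds.
\]
If $f$ has a zero, then $\left|\int_0^tf^2\circ\varphi_s\,ds\right|=|\varphi_t(x)-x|\le1$, and the Cauchy--Schwarz inequality gives $|\Lambda_t|\le2\max|f'|\sqrt{|t|}$. If $f$ has no zero, then $\varphi_t'=(f^2\circ\varphi_t)/f^2$ and $\Lambda_t$ is bounded. In both cases $\varphi_t'$ grows more slowly than any exponential in $|t|$, uniformly in $x$.

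Suppose the same is true of the derivatives of $\varphi_t$ of orders $1,\dots,j$. By the chain rule it is then true of the derivatives of $\Lambda_t$ up to order $j$, and hence of $\varphi_t^{(j+1)}=(e^{\Lambda_t})^{(j)}$. By induction, all derivatives of $\sqrt{\varphi_t'}=e^{\Lambda_t/2}$ and of $r\circ\varphi_t$ grow subexponentially. We may therefore differentiate under the integral signs any number of times. The three functions are smooth and periodic, and $u,w>0$.

The flow satisfies $\partial_t\varphi_t=f^2\circ\varphi_t=f^2\varphi_t'$, from which
\[
\partial_t\sqrt{\varphi_t'}=f\left(f\sqrt{\varphi_t'}\right)',\qquad \partial_t(r\circ\varphi_t)=f^2(r\circ\varphi_t)'.
\]
Integration by parts in $t$ now gives $f(fu)'=u-1$, $f(fw)'=1-w$ and $f^2v'=r-v$, as required. On a lobe, $\varphi_t$ is the translation $s\mapsto s+t$ and $\sqrt{\varphi_t'}=e^{g(s+t)-g(s)}$, which is the form used in Section \ref{sec:skew}.

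\end{document}
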